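# Minimax Rates in Boundary Discontinuity Designs with a Known Border: Rough Sides Help Distance-Based Estimation at Right-Angle Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based estimator of the treatment effect at a boundary point uses only the outcomes and the signed distances to that point. Cattaneo, Titiunik and Yu (2025) proved an $n^{-1/4}$ lower bound over unknown rectifiable boundaries, and conjectured that geometric information would reduce bias. We determine how far such information can improve the uniform convergence rate, up to logarithmic factors, for a class of kinked boundaries. The boundary is a known perturbation of a square. The perturbation has small slope and Hölder smoothness $\alpha\ge1$, and vanishes to order $\alpha$ at the corners. The regression functions and the score density are unknown and have smoothness $q>1$. Let
$$\kappa(q,\alpha)=\frac14\Big(1+\frac{(q-1)(q-\alpha)}{q^2-\alpha}\Big)\ \text{ if }\alpha<q,\qquad \kappa(q,\alpha)=\frac14\ \text{ if }\alpha\ge q.$$
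On every such boundary, the distance-based minimax risk is at least of order $(n\log n)^{-\kappa}$. On almost every boundary drawn from a random series of smoothness $\alpha$, we attain $n^{-\kappa}$ up to a power of $\log n$. The exponent strictly decreases as $\alpha$ increases from $1$ to $q$. At $\alpha=1$ it equals $q/(2q+2)$, the exponent available when locations are observed.

## 1 Introduction

In a boundary discontinuity design, unit $i$ has a score $X_i\in\mathbb R^2$, and a curve $\mathcal B$ separates the control region $\mathcal A_0$ from the treatment region $\mathcal A_1$. With potential outcomes $Y_i(t)$ and $\mu_t(x)=\mathbb E[Y_i(t)\mid X_i=x]$, the target is the boundary average treatment effect curve
$$\tau(x)=\mu_1(x)-\mu_0(x),\qquad x\in\mathcal B .$$
There are two common ways to estimate it.

- *Location-based methods* regress on $X_i$. For $q$-smooth regression functions, the optimal rate is $n^{-q/(2q+2)}$ up to a logarithm (Stone, 1982).
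- *Distance-based methods* replace $X_i$ by its signed distance to $x$ (Reardon and Robinson, 2012; Keele and Titiunik, 2015).

Cattaneo, Titiunik and Yu (2025), henceforth CTY, developed the theory of the second approach. Local polynomials in the distance have bias of the order of the bandwidth near a right-angle kink (their Theorem 2), and smaller bias on smooth boundaries (their Theorem 3). Over unknown rectifiable boundaries, no distance-based estimator beats $n^{-1/4}$ (their Theorem 6). CTY close with the conjecture that bias could be reduced by using the geometry of the boundary, or by regularizing it.

The boundary is usually known, because it is the assignment rule. We therefore ask for the best rate available to a distance-based estimator that knows $\mathcal B$ exactly.

### 1.1 Contributions

We study squares whose sides are perturbed by functions of smoothness $\alpha$, with small slope and flat ends. The score density is unknown and $q$-smooth. Theorem 1 gives a lower bound with exponent $\kappa(q,\alpha)$ for each such boundary. Theorems 2 and 3 show that this exponent is attained for almost every boundary in a random series model. Some values are:

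| | $\alpha=1$ | $\alpha=3/2$ | $\alpha=2$ | $\alpha\ge3$ | Locations observed |
|---|---|---|---|---|---|
| $q=2$ | $1/3$ | $3/10$ | $1/4$ | $1/4$ | $1/3$ |
| $q=3$ | $3/8$ | $7/20$ | $9/28$ | $1/4$ | $3/8$ |

For straight or smooth sides, complete knowledge of the geometry does not improve the exponent $1/4$. For typical rough sides it does, and for the roughest sides in the model it recovers the location-based exponent. Theorem 3 also shows that on typical boundaries, for every $\alpha\ge1$, any loss in the exponent is confined to shrinking neighborhoods of the corners.

The explanation is that a straight corner is symmetric about its bisector. A slope across the bisector is therefore almost invisible in distance data. Known irregularities of the sides break the symmetry and reveal that slope.

The closest work is CTY. Our lower bound builds on their corner example and on their idea of hiding a shifted linear function in circular averages. Their minimax construction compares two different supports, one changing with $n$, whereas ours holds the boundary and the design fixed. Sawada, Ishihara, Kurisu and Matsuda (2024) show that standard bandwidth selectors are suboptimal for distance running variables. Bertin and Klutchnikoff (2026) study the effect of domain geometry on minimax density estimation with observed locations.

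Several tools are borrowed. Passing from a modulus of continuity to linear weights follows Donoho and Liu (1991) and Donoho (1994); see Imbens and Wager (2019) for optimized weights in regression discontinuity designs. The median of means goes back to Nemirovsky and Yudin (1983). That a known random mask can make indirect measurements informative is an old idea in imaging (Dicke, 1968; see also Kohli, Angelopoulos and Waller, 2024). To our knowledge, the exponent $\kappa$ and the stability inequality in Theorem 2 are new.

### 1.2 Notation

For $\nu\ge1$, $\mathcal H^\nu$ is the Hölder space with norm $\|\cdot\|_\nu$. Its members have bounded derivatives up to order $\lceil\nu\rceil-1$, and the highest of these are Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$. We set $p=\lceil q\rceil-1$. The disc of radius $r$ about $x$ is $B(x,r)$, and $|\cdot|$ denotes Euclidean norm or area. The symbols $\lesssim$ and $\asymp$ hide constants, and $c,C>0$ may change between lines. Expectations of suprema are outer expectations.

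### 1.3 Organization

Section 2 states the model. Section 3 gives the lower bound, Section 4 gives the estimator and its rates, and Section 5 concludes. All proofs are in the supplemental appendix.

## 2 Setup and Assumptions

Let $\mathcal X=[-1,2]^2$, and fix $q>1$ and $L\ge9$.

**Assumption 1 (Data Generating Process).** The vectors $(Y_i(0),Y_i(1),X_i)$, $1\le i\le n$, are i.i.d., and for $t\in\{0,1\}$:

1. $X_i$ has a density $f$ on $\mathcal X$ with $f\ge1/L$ and $\|f\|_q\le L$.
2. $\|\mu_t\|_q\le L$.
3. $1/L\le\operatorname{Var}[Y_i(t)\mid X_i]\le L$.

Call this class of laws $\mathcal P$. Next, give each side of $[0,1]^2$ orthonormal coordinates $(u,v)$ in which it is $[0,1]\times\{0\}$ and the square lies above it.

**Assumption 2 (Boundary).** For some $\alpha\ge1$, $\mathcal B$ is obtained by replacing each side by a graph $v=\varphi(u)$, $0\le u\le1$. Each of the four functions $\varphi$ belongs to $\mathcal H^\alpha(\mathbb R)$, vanishes outside $[0,1]$, and has Lipschitz constant at most $1/100$.

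Call this class $\mathfrak B_\alpha$. Its members are rectifiable Jordan curves. The region $\mathcal A_1$ is the closed interior of $\mathcal B$, and $\mathcal A_0=\mathcal X\setminus\mathcal A_1$. We write $d(x)$ for the distance from $x$ to the nearest corner.

To define a typical boundary, fix a nonzero $C^\infty$ function $\psi\ge0$ with compact support in $(0,1)$ and $|\psi'|\le1/200$. On each side, independently, take
$$\varphi(u)=\sum_{k\ge0}\gamma_k\sum_{j=0}^{2^k-1}\xi_{kj}\,\psi(2^ku-j),\qquad \gamma_k=\frac{2^{-\alpha k}}{(k+1)^2},\tag{1}$$
where the $\xi_{kj}$ are independent and uniform on $[-1,1]$. Let $\mathbb Q_\alpha$ be the law of the resulting curve. Generation $k$ of the series has $\mathcal H^\alpha$ norm $O((k+1)^{-2})$ and slope at most $(k+1)^{-2}/200$. Hence every realization lies in $\mathfrak B_\alpha$, and $\varphi'$ has a nonrandom modulus of continuity. The boundary is drawn once and does not change with $n$.

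The observed outcome is $Y_i=Y_i(t)$ when $X_i\in\mathcal A_t$, and in that case $D_i(x)=(2t-1)|X_i-x|$. A *distance-based estimator* has the form
$$\widehat\tau(x)=T_{n,x}\big((Y_i,D_i(x)):1\le i\le n\big).$$
The measurable map $T_{n,x}$ may depend on $x$, $\mathcal B$ and the constants of the model. For $\mathcal S\subseteq\mathcal B$, define
$$\mathcal R_n(\mathcal S)=\inf_{\widehat\tau}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\Big[\sup_{x\in\mathcal S}|\widehat\tau(x)-\tau(x)|\Big],$$
with the infimum over distance-based estimators. Finally, write $\kappa=(1+\zeta)/4$, where
$$\zeta=\Big(\frac q{q-\alpha}+\frac1{q-1}\Big)^{-1}=\frac{(q-1)(q-\alpha)}{q^2-\alpha}\ \text{ if }\alpha<q,\qquad\zeta=0\ \text{ if }\alpha\ge q .$$

## 3 Distance-Based Minimax Lower Bound

**Theorem 1 (Lower Bound: Every Boundary).** Let $q>1$, $\alpha\ge1$ and $\mathcal B\in\mathfrak B_\alpha$. Then
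$$\liminf_{n\to\infty}\ (n\log n)^{\kappa(q,\alpha)}\,\mathcal R_n(\mathcal B)>0 .$$
This remains true if the design is known to be uniform and the outcomes are binary.

Here is an informal reading of the exponent when $\alpha<q$. Let $\epsilon\approx n^{-1/2}$ be the noise level.

A change of size $\lambda$ in the slope of a $q$-smooth function extends over a radius $\rho$ with $\rho^{q-1}=\lambda$. Boundary oscillations of wavelength $\delta$ have height $\delta^\alpha$. They turn the change of slope into a signal of size $\lambda\delta^\alpha$ in the regression on distance.

A $q$-smooth correction can erase this signal down to the wavelength at which $\lambda\delta^\alpha=\delta^q$. What remains is undetectable when $\delta^q\rho=\epsilon$, which gives $\lambda=\epsilon^\zeta$.

At distance $s$ from a corner, the hidden slope moves the target by about $\lambda s$ and adds a signal of norm about $\lambda s^2$. Setting $\lambda s^2=\epsilon$ gives the error $(\lambda\epsilon)^{1/2}=\epsilon^{2\kappa}$.

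## 4 Estimation

### 4.1 Stability

Divide the distance axis into bins $[jn^{-2},(j+1)n^{-2})$. Let $\Pi_{x,t}$ be the orthogonal projection in $L^2(\mathcal A_t)$ onto the functions $y\mapsto K(|y-x|)$ with $K$ constant on each bin. Let
$$\mathcal B_n^\circ=\{x\in\mathcal B:\ d(x)\ge n^{-1/(2q+2)}\}.$$

**Theorem 2 (Stability: Typical Boundary).** Let $q>1$ and $\alpha\ge1$. There is $C=C(q,\alpha,\psi)$ such that the following holds for $\mathbb Q_\alpha$-almost every $\mathcal B$ and all sufficiently large $n$. For all $x\in\mathcal B$, $t\in\{0,1\}$ and $g\in\mathcal H^q(\mathcal X)$,
$$|g(x)|\le\Delta_n(x)\max\Big\{\|g\|_q,\ \sqrt n\,\|\Pi_{x,t}g\|_{L^2(\mathcal A_t)}\Big\},$$
where $\Delta_n(x)=(\log n)^Cn^{-q/(2q+2)}$ on $\mathcal B_n^\circ$, and $\Delta_n(x)=(\log n)^Cn^{-\kappa(q,\alpha)}$ elsewhere.

By duality (Section SA-2.6), there are weights $K_{x,t}$, constant on bins, such that
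$$\sup_{\|g\|_q\le1}\Big|\int_{\mathcal A_t}K_{x,t}(|y-x|)g(y)\,dy-g(x)\Big|\le\Delta_n(x),\qquad \int_{\mathcal A_t}K_{x,t}(|y-x|)^2dy\le n\Delta_n(x)^2.\tag{2}$$
They solve a convex feasibility problem that involves the boundary but no data.

### 4.2 Convergence Rates

To estimate $\tau$ on $\mathcal S\subseteq\mathcal B$, take an $n^{-4}$-net of $\mathcal S$ with $O(n^4)$ points. Split the sample into $\lceil40\log n\rceil$ equal blocks, discarding any remainder.

Given $x\in\mathcal S$, let $x'$ be a nearest net point. Let $\widehat g_t(x)$ be a median of the block averages of
$$K_{x',t}(|D_i(x)|)\,\mathbf 1(X_i\in\mathcal A_t)\,Y_i .$$
Define $\widehat f_t(x)$ in the same way with $1$ in place of $Y_i$. Let $\widehat\mu_t(x)$ be $\widehat g_t(x)/\max\{\widehat f_t(x),1/L\}$, truncated to $[-L,L]$, and set $\widehat\tau=\widehat\mu_1-\widehat\mu_0$. This estimator is distance-based, since the sign of $D_i(x)$ gives the region.

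**Theorem 3 (Convergence Rates: Typical Boundary).** Let $q>1$ and $\alpha\ge1$. There is a constant $C$ such that, for $\mathbb Q_\alpha$-almost every $\mathcal B$ and all sufficiently large $n$, this construction gives

1. $\mathcal R_n(\mathcal B)\le(\log n)^C\,n^{-\kappa(q,\alpha)}$;
2. $\mathcal R_n(\mathcal B_n^\circ)\le(\log n)^C\,n^{-q/(2q+2)}$.

Together with Theorem 1, this yields $\log\mathcal R_n(\mathcal B)/\log n\to-\kappa(q,\alpha)$ almost surely.

### 4.3 Discussion

The exponent $\kappa(q,\alpha)$ is both the best possible in $\mathfrak B_\alpha$ and the typical one under $\mathbb Q_\alpha$. For $\alpha<q$ the words "almost every" cannot be removed. The exact square lies in $\mathfrak B_q\subset\mathfrak B_\alpha$, so Theorem 1 limits it to the exponent $1/4$.

The function $\psi$ may be arbitrarily small. There are therefore boundaries whose sides are arbitrarily $C^1$-close to those of the square, with the same four right angles, on which distances achieve the location-based exponent. Truncating the series (1) at any fixed generation makes these sides $C^\infty$, and the lower bound $(n\log n)^{-1/4}$ returns. Smoothing the sides of the true border while keeping its corners can thus cost a power of $n$.

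Part 2 of Theorem 3 complements Theorem 3 of CTY. For integer $q$, they use a $C^{q+2}$ boundary to obtain local polynomial bias of order $h^q$ at bandwidth $h$. With a $q$-smooth density and weights adapted to the border, typical $C^1$ sides already permit the corresponding exponent.

## 5 Conclusion

For known perturbed squares and a smooth unknown design, we have found the best exponent available to distance-based estimators and shown that typical boundaries attain it. It ranges from $1/4$ for smooth sides to the location-based value for rough ones.

The upper and lower bounds differ by a power of $\log n$, and we have treated only right-angle corners. The gains are asymptotic and use the fine structure of the border, so we make no claim about their size at empirical sample sizes.

---

# Supplemental Appendix

## SA-1 Setup

### SA-1.1 Scales and Geometry

Let $\epsilon>0$ be small and $\Lambda=\log(1/\epsilon)$. If $\alpha<q$, set
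$$\lambda=\epsilon^\zeta,\qquad\rho=\lambda^{1/(q-1)},\qquad\delta=\lambda^{1/(q-\alpha)},\qquad s=(\epsilon/\lambda)^{1/2}.$$
These are positive powers of $\epsilon$, and
$$\delta\le\rho,\qquad \epsilon=\rho\,\delta^q=\rho^q\delta^\alpha,\qquad s^2=\rho\,\delta^\alpha\le\rho^{1+\alpha}.\tag{3}$$
If $\alpha\ge q$, set $\lambda=1$, $\rho=1/10$, $\delta=0$ and $s=\epsilon^{1/2}$. In both cases,
$$s\le\rho,\qquad s^q\le\lambda s=\epsilon/s=\epsilon^{2\kappa}.\tag{4}$$
We write $A\preceq A'$, or $A=\widetilde O(A')$, when $|A|\le\Lambda^CA'$ for all small $\epsilon$. Under (1), constants do not depend on the realized coefficients.

We use one geometric fact repeatedly.

**(G)** Let $x\in\mathcal B$. A circle about $x$ of radius $r\le d(x)/2$ meets only the side containing $x$, in two points. If $5d(x)\le r\le1/5$, it meets only the two sides at the nearest corner, once each. In both cases, the radius to a crossing makes an angle of at most $1/4$ with the $u$-axis of the side crossed.

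Indeed, each side has slope at most $1/100$ and lies in $|v|\le\min(u,1-u)/100$. This gives the first case. In the second case, the law of sines bounds the angle by $\arcsin(1/5)+1/100<1/4$. Distance from $x$ therefore increases along the side at each crossing, so the crossing is unique.

### SA-1.2 Preliminary Lemmas

In this subsection $1\le\alpha<q$, $\mathcal B\sim\mathbb Q_\alpha$, and $\epsilon=n^{-1/2}$ is small. The letter $P$ denotes a bivariate polynomial of degree at most $p$.

Fix a side and $a\in[0,1]$. Let $\varphi_a$ be the Taylor polynomial of $\varphi$ at $a$ of degree $\lceil\alpha\rceil-1$. Define the chart
$$\Phi_a(z,w)=\big(a+\rho z,\ \varphi_a(a+\rho z)+\rho^\alpha w\big).$$
The polynomial $P\circ\Phi_a$ has degree at most $m=p\lceil\alpha\rceil$. Let $\|P\|_{(a)}$ be its largest absolute coefficient. The charts have three properties.

- **(C1)** By Taylor's theorem, the side is a graph $w=W(z)$ with $|W|+|W'|\le C$ for $|z|\le30$.
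- **(C2)** If $|a-a'|\le20\rho$, then $\|P\|_{(a)}\asymp\|P\|_{(a')}$. Both Taylor polynomials are within $O(\rho^\alpha)$ of $\varphi$ near $a$, so the change of chart and its inverse are polynomial with bounded coefficients.
- **(C3)** The ordinary coefficients of $P$ are at most $\epsilon^{-C_1}\|P\|_{(a)}$ for some constant $C_1$, as is seen by inverting $\Phi_a$.

The first lemma is an inequality of Remez type. It says that a polynomial cannot follow the random side closely.

**Lemma SA-1 (Polynomials Along a Side).** There is $C_0$ such that, with probability at least $1-e^{-c\Lambda^2}$, the following holds for every side, $a$ and $P$. Each interval $I\subset[0,1]\cap[a-20\rho,a+20\rho]$ of length at least $\rho/10$ contains an interval $I'$ of length $\rho\Lambda^{-C_0}$ such that
$$|P(u,v)|\ge\Lambda^{-C_0}\|P\|_{(a)}\quad\text{whenever }u\in I',\ |v-\varphi(u)|\le\rho^\alpha\Lambda^{-C_0}.$$

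The second lemma says that a polynomial which is large on part of a side leaves a high-frequency signal in the distance data. Choose $N$, $\eta=2^{-N}$ and $M$ by
$$\eta\le\delta\Lambda^{-C_0-3}<2\eta,\qquad M=\big\lfloor\rho\Lambda^{-C_0}/(20\eta)\big\rfloor .$$
Then
$$M\ge\Lambda^2,\qquad M\eta\le\rho\preceq M\eta,\qquad\delta^\alpha\preceq\gamma_N.\tag{5}$$
Also $M=o(1/\epsilon)$, because $\delta\ge\epsilon^{1/q}$.

Let $\varphi^-$ be (1) with generation $N$ removed. For a dyadic interval $J$ of length $\eta$, let $y_J$ be the point of the graph of $\varphi^-$ above its midpoint. Define the cell
$$\mathcal C_J=\{(u,v):u\in J,\ |v-\varphi^-(u)|\le\gamma_N\|\psi\|_\infty\}\subset B(y_J,\eta).$$
The coefficient $\xi_J$ attached to $J$ affects the assignment regions only inside $\mathcal C_J$.

Fix a step function $\Psi$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $\int z^j\Psi(z)dz=0$ for $0\le j\le p$. Its values on $p+1$ subintervals of $(1,2]$ can be chosen to achieve this. Given $x$ and $t$, put $r_J=|y_J-x|$ and
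$$S_J(g)=\int_{\mathcal A_t}\Psi\Big(\frac{|y-x|-r_J}{\eta}\Big)g(y)\,dy .$$

Let $\mathcal J$ be a progression of $M$ such intervals on one side, with step $10\eta$. Call $(x,P,\mathcal J)$ *admissible* if:

- $x\in\mathcal X$, and the coefficients of $P$ are at most $\epsilon^{-C_1-1}$;
- the radii $r_J$, $J\in\mathcal J$, are $4\eta$-separated;
- $|P|\ge1$ on $\mathcal C_J$ for each $J\in\mathcal J$.

**Lemma SA-2 (Boundary Signal).** With probability at least $1-e^{-c\Lambda^2}$, for both values of $t$ and every admissible triple,
$$\sum_{J\in\mathcal J}|S_J(P)|\ge cM\gamma_N\eta .$$

The third lemma combines the first two. It concerns $x\in\mathcal B$, $t$ and $g$ satisfying
$$\|g\|_q\le1,\qquad\|\Pi_{x,t}g\|_{L^2(\mathcal A_t)}\le\epsilon.\tag{6}$$
We use (6) through the following consequence. Let $K$ be a step function with $|K|\le C$ and $O(1/\epsilon)$ jumps, vanishing beyond some $r\ge\epsilon^2$. Then
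$$\Big|\int_{\mathcal A_t}K(|y-x|)g(y)\,dy\Big|\lesssim\epsilon r.\tag{7}$$
To see this, move the jumps to the bin edges, which have spacing $\epsilon^4$. This changes the integral by $O(\epsilon^3)$. Then apply Cauchy–Schwarz.

**Lemma SA-3 (Localization).** Work on the events of Lemmas SA-1 and SA-2. Suppose (6) holds, and let $P$ be the Taylor polynomial of $g$ at $x$ of degree $p$. Let $b=(a,\varphi(a))$ be a point of a side, where either $b=x$ or $b$ is a corner within distance $\rho$ of $x$. Then $\|P\|_{(a)}\preceq\rho^q$.

## SA-2 Proofs

### SA-2.1 Proof of Lemma SA-1

Lagrange interpolation gives the following fact. Suppose a univariate polynomial of degree at most $m$ has a coefficient of absolute value $A$. Then its absolute value is at least $cA\sigma^m$ at one of any $m+1$ points that are $\sigma$-separated in a fixed bounded interval.

Fix an interval $[a',a'+\rho/20]\subset[0,1]$ with $a'\in(\rho/20)\mathbb Z$, and use the chart $\Phi_{a'}$. Choose $k$ with $2^{-k}\asymp\rho\Lambda^{-3}$. The interval contains at least $\Lambda^2+m$ dyadic intervals of generation $k$. Condition on every coefficient except theirs. This fixes the chart, because their bumps vanish near $a'$.

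Let $z_i$ be the chart abscissa of a maximum of the $i$th bump, chosen in the same position within each bump. The $z_i$ have spacing $\asymp\Lambda^{-3}$. The values $W(z_i)$ are conditionally independent. Each is uniform on a bounded interval of length
$$2\gamma_k\|\psi\|_\infty\rho^{-\alpha}\gtrsim\Lambda^{-3\alpha-2}.$$

Fix a polynomial $Q(z,w)$ of degree at most $m$ whose largest absolute coefficient is $1$. Apply the interpolation fact in $z$. For all but at most $m$ indices $i$, the polynomial $Q(z_i,\cdot)$ has a coefficient of size at least $\Lambda^{-C}$.

Now apply it in $w$. A set occupying half of an interval contains $m+1$ points separated by a constant fraction of its length. So for each of these $i$,
$$|Q(z_i,W(z_i))|\ge\Lambda^{-C'}$$
with conditional probability at least $1/2$. The probability that this fails for all $i$ is at most $2^{-\Lambda^2}$.

Take a union bound over the four sides, the $O(1/\rho)$ values of $a'$, and a $c\Lambda^{-C'}$-net of the normalized polynomials $Q$. There are $e^{O(\Lambda)}$ cases. Outside an event of probability $e^{-c\Lambda^2}$, every normalized $Q$ is therefore at least $\Lambda^{-C'}/2$ in absolute value somewhere on the side above each grid interval.

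Every $I$ in the statement contains a grid interval. By (C2), $|P(u,\varphi(u))|\ge c\Lambda^{-C'}\|P\|_{(a)}$ for some $u\in I$. On bounded sets, $P\circ\Phi_a$ has Lipschitz constant $O(\|P\|_{(a)})$. Together with (C1), this proves the lemma with $C_0=C'+1$. ∎

### SA-2.2 Proof of Lemma SA-2

Condition on all generations other than $N$. This fixes the cells and the set of admissible triples. Fix one triple and $t$, and condition also on the coefficients outside $\mathcal J$.

The weight in $S_J$ equals $1$ on $\mathcal C_J$ and vanishes on the other cells of $\mathcal J$. So $S_J(P)$ depends on $\xi_J$ alone. For $J=[j\eta,(j+1)\eta]$,
$$\frac{\partial S_J(P)}{\partial\xi_J}=\pm\gamma_N\int_J\psi(u/\eta-j)\,P(u,\varphi(u))\,du .$$
The cell is connected and $|P|\ge1$ on it. Hence this derivative has constant sign and absolute value at least $A=\gamma_N\eta\int\psi$.

It follows that the events $\{|S_J(P)|\ge A/2\}$ are conditionally independent, each with probability at least $1/2$. By Hoeffding's inequality, $\sum_J|S_J(P)|\ge MA/8$ with conditional probability at least $1-e^{-M/8}$.

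On the admissible range, $(x,P)\mapsto S_J(P)$ is Lipschitz with constant $\epsilon^{-C}$, whatever the coefficients $\xi$. Indeed, moving $x$ by $\sigma$ changes the weight only on a set of area $O(\sigma)$. Also $A\ge\epsilon^{C}$.

For each of the $O(1/\eta)$ progressions, we may therefore choose $e^{O(\Lambda)}$ admissible pairs $(x,P)$ that approximate every admissible pair to within $A/16$ in each $S_J$. This choice does not involve generation $N$. Since $M\ge\Lambda^2$, a union bound completes the proof. ∎

### SA-2.3 Proof of Lemma SA-3

Assume $P\neq0$. Put $\bar\rho=\rho/10$ if $d(x)>\rho$, and $\bar\rho=10\rho$ otherwise. Then $|x-b|\le\bar\rho/10$, and (G) applies to all radii in $[\bar\rho/2,3\bar\rho]$. Take $I=[a+\bar\rho,a+2\bar\rho]$ if $a\le1/2$, and $I=[a-2\bar\rho,a-\bar\rho]$ otherwise.

*Step 1: The signal of $P$.* Take $I'$ from Lemma SA-1 and a progression $\mathcal J$ inside it. The cells lie within vertical distance $\eta^\alpha\le\rho^\alpha\Lambda^{-C_0}$ of the side. So $|P|\ge\Lambda^{-C_0}\|P\|_{(a)}$ on them.

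Above $I$, the graph of $\varphi^-$ has horizontal offset from $x$ between $0.9\bar\rho$ and $2.1\bar\rho$, and vertical offset at most $0.2\bar\rho$. Distance from $x$ is therefore monotone along it, with rate at least $1/2$. The radii $r_J$ are $5\eta$-separated and lie in $[0.8\bar\rho,2.2\bar\rho]$.

By (C3), the triple $(x,\Lambda^{C_0}P/\|P\|_{(a)},\mathcal J)$ is admissible. Lemma SA-2 and (5) give
$$\rho\,\delta^\alpha\|P\|_{(a)}\preceq\sum_{J\in\mathcal J}|S_J(P)|.\tag{8}$$

*Step 2: The signal of $g$.* The weights in the $S_J$ have disjoint supports. Apply (7) to their sum, with signs chosen to match those of $S_J(g)$. This gives $\sum_J|S_J(g)|\lesssim\epsilon\rho$.

*Step 3: The remainder.* Let $R=g-P$. The function $z\mapsto\rho^{-q}R(x+\rho z)$ has bounded $\mathcal H^q$ norm on $|z|\le30$.

Fix $J$. By (G), the circle of radius $r_J$ crosses $\mathcal B$ transversally at two points. In the annulus $\big||y-x|-r_J\big|\le2\eta$, replace the side near each crossing by the graph of its Taylor polynomial at that crossing. This changes the region by area $O(\eta^{1+\alpha})$, and changes $S_J(R)$ by $O(\rho^q\eta^{1+\alpha})$.

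The modified region meets the circle of radius $r$ in an arc $\omega_-(r)\le\omega\le\omega_+(r)$. After dilation about $x$ by $1/\rho$, the two graphs are polynomial with bounded coefficients, and they remain uniformly transversal. The implicit function theorem shows that $z\mapsto\omega_\pm(\rho z)$ has bounded derivatives of each fixed order. Put
$$G(r)=r\int_{\omega_-(r)}^{\omega_+(r)}R\big(x+r(\cos\omega,\sin\omega)\big)\,d\omega .$$
Then $z\mapsto G(\rho z)$ has $\mathcal H^q$ norm $O(\rho^{q+1})$. On $|r-r_J|\le2\eta$, the function $G$ is thus within $O(\rho\eta^q)$ of a polynomial of degree $p$, which $\Psi$ annihilates. By (3) and $\eta\le\delta$,
$$|S_J(R)|\lesssim\rho^q\eta^{1+\alpha}+\rho\eta^{q+1}\lesssim\epsilon\eta .$$

Summing over $J$ and using Step 2 gives $\sum_J|S_J(P)|\lesssim\epsilon\rho$. Now (8) yields $\|P\|_{(a)}\preceq\epsilon\delta^{-\alpha}=\rho^q$. ∎

### SA-2.4 Proof of Theorem 1

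Take $\epsilon=(n\log n)^{-1/2}$. Constants may depend on $\mathcal B$. Write the two sides at the origin as $v=\varphi_1(u)$ and $u=\varphi_2(v)$. Set
$$x=(s,\varphi_1(s)),\qquad\ell(y)=(y_1-x_1)-(y_2-x_2)+2s/\pi .$$
For a function $g$, let $\bar g(r)$ be its average over $\{y\in\mathcal A_1:|y-x|=r\}$.

*Step 1: Circular averages of $\ell$.* Let $10s\le r\le1/5$. By (G), the circle meets the sides at points $(u(r),\varphi_1(u(r)))$ and $(\varphi_2(v(r)),v(r))$. The treated arc runs from angle $\omega_1$ to angle $\pi/2+\omega_2$, where
$$\sin\omega_1=\beta_1(r):=\frac{\varphi_1(u(r))-\varphi_1(s)}r,\qquad\sin\omega_2=\frac sr-\beta_2(r),\qquad\beta_2(r):=\frac{\varphi_2(v(r))}r .$$
Integrating $\cos\omega-\sin\omega$ over this arc gives $\bar\ell(r)=2s/\pi+rH(\sin\omega_1,\sin\omega_2)$, with
$$H(z_1,z_2)=\frac{\sqrt{1-z_2^2}-z_2-z_1-\sqrt{1-z_1^2}}{\pi/2+\arcsin z_2-\arcsin z_1}.$$
The function $H$ is smooth on $[-1/5,1/5]^2$, and $H(0,z)=-2z/\pi+O(z^2)$. The constant $2s/\pi$ therefore cancels:
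$$\bar\ell(r)=\mathcal E(r)+O(s^2/r),\qquad\mathcal E(r)=r\big[H(\beta_1,s/r-\beta_2)-H(0,s/r)\big].\tag{9}$$
For $r\le10s$ we simply have $|\bar\ell(r)|\lesssim s$.

*Step 2: Regularity of $\mathcal E$.* Let $10s\le R\le1/10$. Since $\varphi_i$ vanishes on the negative half-line, $z\mapsto\varphi_i(Rz)$ has $\mathcal H^\alpha[0,3]$ norm $O(R^\alpha)$. By (G) and the inverse function theorem, $u(Rz)/R$ and $v(Rz)/R$ are bounded in $\mathcal H^\alpha[1,2]$. Composition shows that $\beta_i(Rz)$ has $\mathcal H^\alpha[1,2]$ norm $O(R^{\alpha-1})$.

The bracket in (9) equals $\beta_1H_1+\beta_2H_2$, where $H_1,H_2$ are smooth functions of $(\beta_1,\beta_2,s/r)$. Hence
$$\|\mathcal E(R\,\cdot)\|_{\mathcal H^\alpha[1,2]}\lesssim R^\alpha.\tag{10}$$

*Step 3: A smooth correction.* Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. With $r=|y-x|$ and $r_0=20\max(s,\delta)$, define
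$$F(y)=\chi(r/\rho)\,\big(1-\chi(r/r_0)\big)\,\mathcal E(r),$$
interpreted as zero where a cutoff vanishes.

Consider an annulus $R\le r\le2R$. By (10), the derivatives of $F$ of order $j<\alpha$ are $O(R^{\alpha-j})$ there, and the top Hölder seminorm is $O(1)$. The seminorm bound controls nearby pairs of points. The derivative bounds control pairs whose separation is comparable to the larger radius. Thus $\|F\|_\alpha\lesssim1$ on $\mathbb R^2$.

If $\alpha\ge q$, set $\widetilde F=F$. Otherwise set $\widetilde F=F*\delta^{-2}\Theta(\cdot/\delta)$. Here $\Theta$ is a smooth radial kernel on the unit disc, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. The usual Taylor estimates for mollification give
$$\|\widetilde F-F\|_\infty\lesssim\delta^\alpha,\qquad\|\widetilde F\|_q\lesssim\delta^{\alpha-q}=1/\lambda .$$
In either case, $\widetilde F$ is radial about $x$, vanishes at $x$, and is supported in $B(x,2\rho)$.

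Define
$$g(y)=\lambda\big[\chi(r/\rho)\,\ell(y)-\widetilde F(y)\big].$$
Since $s\le\rho$, the first term has norm $O(\lambda\rho^{1-q})=O(1)$. So $\|g\|_q\lesssim1$ and $g(x)=2\lambda s/\pi$.

A radial function equals its own circular average. By (9), for $r\le2\rho$,
$$|\bar g(r)|\lesssim\lambda\big[\min(s,s^2/r)+r^\alpha\mathbf 1(r\le r_0)+\delta^\alpha\big],$$
and $\bar g$ vanishes beyond $2\rho$. Since $\delta\le\rho$ and $\delta^{2\alpha}\rho^2\le s^4$,
$$\int\bar g(r)^2\,r\,dr\lesssim\lambda^2\big[s^4\Lambda+r_0^{2\alpha+2}+\delta^{2\alpha}\rho^2\big]\lesssim\lambda^2s^4\Lambda=\epsilon^2\Lambda\lesssim1/n.\tag{11}$$

*Step 4: Two hypotheses.* Take a uniform design and Bernoulli outcomes with $\mu_0=1/2$. Compare $\mu_1=1/2$ with $\mu_1=1/2+cg$. For small fixed $c$, both laws lie in $\mathcal P$.

The signed distance has the same law under both. Given $D_i(x)=r>0$, the success probabilities are $1/2$ and $1/2+c\bar g(r)$, and they agree for negative distances. By (11), the chi-squared divergence for one pair $(Y_i,D_i(x))$ is $O(c^2/n)$. The Kullback–Leibler divergence for the $n$ pairs is thus at most $1/2$ for small $c$.

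By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\tau(x)$ differ by $2c\lambda s/\pi$. So under one of the two laws, any distance-based estimator errs by at least $c\lambda s/\pi$ with probability at least $1/4$. Finally, $\lambda s=(n\log n)^{-\kappa}$ by (4). ∎

### SA-2.5 Proof of Theorem 2

Take $\epsilon=n^{-1/2}$ and $h=\epsilon^{1/(q+1)}$. If $\alpha<q$, the failure probabilities in Lemmas SA-1 and SA-2 are summable in $n$. By Borel–Cantelli, Lemma SA-3 almost surely applies for all large $n$.

By homogeneity, it suffices to show that (6) implies $|g(x)|\preceq\lambda s$, and that it implies $|g(x)|\preceq h^q$ when $d(x)\ge h$. Let $P$ be the Taylor polynomial of $g$ at $x$. Its ordinary coefficients are bounded, and $P(x)=g(x)$.

*Step 1: Discs that avoid the corners.* Let $\epsilon\le r\le\min\{d(x)/2,\rho\}$ with $r=o(1)$. We claim that
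$$|g(x)|\preceq\epsilon/r+\lambda r^\alpha+r^q.\tag{12}$$

Write $x=(a,\varphi(a))$. Let $\mathcal A^*$ be the region obtained from $\mathcal A_t$ by replacing $\varphi$ with $\varphi_a$ near $x$. Inside $B(x,r)$, the two regions differ on a set of area $O(r^{1+\alpha})$.

On that set, $|P-P(x)|\preceq\lambda r$. This is immediate if $\alpha\ge q$. If $\alpha<q$, the set has chart coordinates $|z|\le r/\rho$ and $|w|\lesssim(r/\rho)^\alpha$. Lemma SA-3 then gives $|P-P(x)|\preceq\rho^q\,r/\rho=\lambda r$.

The circle of radius $\sigma$ meets the graph of $\varphi_a$ at the two angles solving
$$\sin\omega=\cos\omega\cdot\tilde\varphi(\sigma\cos\omega),\qquad\tilde\varphi(z)=\frac{\varphi_a(a+z)-\varphi_a(a)}z .$$
The polynomial $\tilde\varphi$ has bounded coefficients and $|\tilde\varphi(0)|\le1/100$. So these angles are smooth in $\sigma\in[0,c]$, with uniformly bounded derivatives. The angular integral of $P-P(x)$ between them is also smooth, and it vanishes at $\sigma=0$.

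Expand that integral to order $p$ and integrate against $\sigma\,d\sigma$. For all $r'\le r$ we obtain
$$\int_{\mathcal A_t\cap B(x,r')}g=g(x)\,|\mathcal A_t\cap B(x,r')|+\sum_{j=1}^pb_j\,(r')^{j+2}+\widetilde O\big(\lambda r^{2+\alpha}+r^{2+q}\big),\tag{13}$$
with $b_j$ independent of $r'$.

Choose constants $w_1,\dots,w_{p+1}$ with $\sum_iw_i=1$ and $\sum_iw_ii^j=0$ for $1\le j\le p$. Evaluate (13) at $r_i=ir/(p+1)$, multiply by $w_i/r_i^2$, and sum. The terms $b_j$ cancel. The left side is $O(\epsilon/r)$ by (7). The coefficient of $g(x)$ is $\pi/2+o(1)$, by uniform continuity of $\varphi'$. This proves (12).

If $d(x)\ge h$, take $r=h/2$. When $\alpha<q$, (3) gives $\delta\le h\le\rho$, so $\lambda h^\alpha=\delta^{q-\alpha}h^\alpha\le h^q$. The bound $\lambda h^\alpha\le h^q$ also holds when $\alpha\ge q$. Hence $|g(x)|\preceq h^q$.

If $d(x)\ge c_1s$, for a constant $c_1\in(0,1)$ chosen below, take $r=c_1s/2$. Then (4) and (12) give $|g(x)|\preceq\lambda s$.

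*Step 2: Points near a corner.* Suppose $d(x)<c_1s$. If $\alpha\ge q$, average $g$ over $\mathcal A_t\cap B(x,s)$, which has area $\asymp s^2$. By (7), $|g(x)|\lesssim\epsilon/s+s\lesssim\lambda s$.

Now let $\alpha<q$. Place the corner at the origin, with the sides of the square along the positive axes, and write $P=\sum c_{ij}u^iv^j$. The Taylor polynomials of both sides vanish at the corner. Applying Lemma SA-3 to each side gives
$$|c_{ij}|\,\rho^{i+\alpha j}\preceq\rho^q,\qquad|c_{ij}|\,\rho^{\alpha i+j}\preceq\rho^q .$$
For $i\ne j$, (3) then yields
$$|c_{ij}|\,s^{i+j}\preceq\rho^q\Big(\frac s\rho\Big)^{|i-j|}\Big(\frac{s^2}{\rho^{1+\alpha}}\Big)^{\min(i,j)}\le\lambda s .$$
Only the diagonal terms remain. For $|z|\le2$,
$$g(sz)=Q(z)+\widetilde O(\lambda s),\qquad Q(z)=\sum_je_j(z_1z_2)^j,\qquad e_j=c_{jj}s^{2j}.\tag{14}$$

Let $\mathcal W$ be the positive quadrant if $t=1$, and its complement if $t=0$. Then
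$$\int_{\mathcal W\cap B(0,r)}Q=\sum_je_j\,m_j\,r^{2j+2},$$
and every $m_j$ is nonzero. For the quadrant, $m_j>0$. For its complement, $m_j$ is three times the quadrant value when $j$ is even, and minus that value when $j$ is odd. Consequently, for some $r\in[1/2,1]$, this integral has absolute value at least $c_2\max_j|e_j|$, where $c_2$ depends only on $p$.

The set $s^{-1}(\mathcal A_t\cap B(x,rs))$ differs from $\mathcal W\cap B(0,r)$ by area at most $Cc_1+o(1)$. This holds because $|x|<c_1s$ and the sides are tangent to the axes. By (7), the integral of $g(sz)$ over that set is $O(\epsilon/s)=O(\lambda s)$. Therefore
$$\big(c_2-Cc_1-o(1)\big)\max_j|e_j|\preceq\lambda s .$$
Choose $c_1<c_2/(2C)$. Then (14) gives $|g(x)|\preceq\lambda s$. ∎

### SA-2.6 Proof of Theorem 3

*Step 1: The weights.* Give the product of $\mathcal H^q(\mathcal X)$ and the range of $\Pi_{x,t}$ the norm $\max\{\|g\|_q,\sqrt n\,\|G\|_{L^2}\}$. By Theorem 2, the functional $(g,\Pi_{x,t}g)\mapsto g(x)$ has norm at most $\Delta_n(x)$ on the graph of $\Pi_{x,t}$. A Hahn–Banach extension gives
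$$g(x)=\mathcal L(g)+\langle K,\Pi_{x,t}g\rangle=\mathcal L(g)+\langle K,g\rangle .$$
Here $\|\mathcal L\|\le\Delta_n(x)$, and $K$ lies in the range of $\Pi_{x,t}$ with $\|K\|_{L^2}\le\sqrt n\,\Delta_n(x)$. This is (2).

*Step 2: One block.* Let $\mathcal S$ be $\mathcal B$ or $\mathcal B_n^\circ$, and let $\Delta=\sup_{\mathcal S}\Delta_n$. Fix a net point $x'$. The functions $f$ and $\mu_tf$ have bounded $\mathcal H^q$ norms. By (2) and Assumption 1, the four block averages at $x'$ estimate $f(x')$ and $\mu_t(x')f(x')$ with bias $O(\Delta)$ and variance $O(\Delta^2\log n)$.

Call a block *good for $x'$* if both of the following hold:

- all four errors are at most $C\Delta\sqrt{\log n}$;
- no observation in the block has $|X_i-x'|$ within $n^{-4}$ of a bin edge.

For large $C$, the first condition has probability at least $7/8$ by Chebyshev's inequality. The second fails with probability $O(n\cdot n^2\cdot n^{-4})$. So a block is good with probability at least $3/4$ for large $n$.

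*Step 3: Uniformity.* By Hoeffding's inequality, a strict majority of the blocks is good for $x'$, except with probability $n^{-5}$. This holds for all net points at once, except with probability $O(1/n)$.

In a good block, moving the center from $x'$ to any $x$ within $n^{-4}$ moves no observation to another bin. The block averages are unchanged, and their targets move by $O(n^{-4})$. All the medians therefore have error $O(\Delta\sqrt{\log n})$, uniformly on $\mathcal S$.

Since $f\ge1/L$, the same bound holds for the ratios $\widehat\mu_t$. On the exceptional event, the loss is at most $4L$. Thus
$$\mathcal R_n(\mathcal S)\lesssim\Delta\sqrt{\log n}+1/n .$$
Since $\kappa\le q/(2q+2)$, both parts follow from Theorem 2. ∎
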